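# When Is a Significant Deviation from the Expert Safe? Exact Thresholds for Expert-Supervised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert-Supervised Reinforcement Learning (ESRL) overrules an expert only where the posterior probability of no gain is below a level $\alpha$. Such a test sees the sign of a gain but not its size, so it is unclear which levels actually protect the expert's value. We answer this question for log-concave posteriors over the transitions, which include the conjugate model with uniform Dirichlet priors. There are three results. 1) With horizon $\tau$, ESRL never loses posterior expected value if and only if $\alpha\le e^{-x_{\tau-1}}$, where $x_d\sim2d$ is the largest zero of an explicit Laguerre polynomial. 2) For $e^{-x_d}<\alpha<e^{-x_{d-1}}$, the worst loss has exact order $\tau\min\{1,\tau(\tau\sigma)^d\}$, where $\sigma$ is the radius of the posterior. The significance level thus sets an exponent. 3) Both statements rest on a sharp extension of Grünbaum's inequality: a polynomial of degree $d$ in a log-concave random vector is at least its mean with probability at least $e^{-x_d}$.

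## 1 Introduction

Offline reinforcement learning is often used where a competent policy already exists, and the first requirement on a new policy is that it does no worse. Sonabend-W, Lu, Celi, Cai and Szolovits [1] proposed ESRL for this setting. It works backwards in time and replaces the expert's action only when a Bayesian test rejects, at level $\alpha$, the hypothesis that the replacement is no better. The level is meant to express the user's aversion to risk. The analysis in [1] compares ESRL with an oracle that uses the same level, and so does not say what a given level guarantees against the expert.

We ask how small $\alpha$ must be for ESRL to be safe, and how much can be lost when it is larger. Both answers are governed by one sequence,
$$\alpha_1=e^{-1},\quad \alpha_2=e^{-2},\quad \alpha_3=e^{-(2+\sqrt2)},\quad \alpha_4=e^{-(3+\sqrt3)},\quad\dots$$
The level $\alpha_{\tau-1}$ is the exact boundary of safety for horizon $\tau$. Above it, each time $\alpha$ drops past a term of the sequence, the worst loss gains one more power of the posterior radius. No correction for the number of tests is involved.

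For intuition, consider a treatment with a rare complication that has not yet been seen in the records. The posterior of the complication rate is then close to an exponential law. If the treatment is given once, its benefit is linear in the rate, and a benefit that is positive with probability above $1-1/e$ has a nonnegative mean. If it is given repeatedly, the benefit is a polynomial in the rate. It can be slightly positive for most rates and very negative for the rest, and the test then endorses a harmful change. Misleading a stricter test takes a polynomial of higher degree. Since terms of high degree are small under a concentrated posterior, the harm is small too.

**Safe Policy Improvement.** Robust baseline regret [2], baseline bootstrapping [3, 4] and decision-point methods [5] also restrict deviations from a baseline. The count-based guarantees in [3, 4, 5] allow a loss of order $N^{-1/2}$, where $N$ is the number of observations behind a deviation. The percentile method of [6] divides its level by the number of states. Those guarantees hold with high probability, whereas ours concern the posterior mean. For that criterion we obtain zero loss at a level free of the number of states, and a loss $O(N^{-d/2})$ at a fixed level, with $d\sim\frac12\log(1/\alpha)$.

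**From Probabilities to Means.** Grünbaum's inequality [7], in its log-concave form [8], says that an affine function is at least its mean with probability at least $1/e$. For higher degrees, non-sharp constants follow from the distribution inequalities of [9, 10], and Arutyunyan and Kosov [11, Lemma 2.1] give a bound with an unspecified constant $c(d)$. For Gaussian or Rademacher variables, hypercontractivity gives $e^{-2d}/4$ [12, Theorem 9.24]. To our knowledge the optimal log-concave constant has appeared only for $d=1$. We determine it for every $d$. The proof uses localization [13], a relocation of zeros in the spirit of Remez's inequality, and the quadrature families of Chebyshev and Markov [14, 15].

**Voting and Expansions of the Value.** An ESRL test is a supermajority vote among models. Caplin and Nalebuff [8] used the constant $1/e$ to show that a 64% majority rule has an unbeaten proposal when utilities are linear in a log-concave type. Our long-horizon lower bound follows the idea behind McKelvey's voting cycles [16], in which a chain of winning proposals ends at an outcome that everyone likes less. Our upper bound expands the value around the mean transition kernel, as in [17].

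## 2 Problem Set-up

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, horizon $\tau\ge2$, known initial law $P_0$, and known mean rewards $r_t(s,a)\in[0,1]$. Unknown rewards are treated in Section 5. The transition kernel $P$ is unknown, and $\pmb D_T$ is a set of $T$ logged episodes. In statements about MDPs, $\mathbb P$ and $\mathbb E$ refer to the posterior of $P$ given $\pmb D_T$.

A law is *log-concave* if it has a log-concave density on some affine subspace. Point masses are included.

**Assumption 2.1.** The posterior of $P$ is log-concave.

The likelihood is a monomial in the entries of $P$, so the assumption holds for every data set if the prior is log-concave. This covers independent Dirichlet priors with parameters at least 1. It also allows known rows, tied parameters and convex constraints.

Policies are maps $\mathcal S\times\{1,\dots,\tau\}\to\mathcal A$ and may depend on the data. As in [1], the expert's action $\pi(s,t)$ is a most frequent logged action at $(s,t)$. Write $Q_{\mu,t}$ for the action values of a policy $\mu$, and $V_\mu$ for its value from $P_0$. Both are functions of $P$. The gain from following $\mu$ at $(s,t)$ is
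$$A_t(s)=Q_{\mu,t}(s,\mu(s,t))-Q_{\mu,t}(s,\pi(s,t)).$$
We call $\mu$ *$\alpha$-certified* if
$$\mathbb P(A_t(s)\le0)<\alpha\quad\text{whenever }\mu(s,t)\ne\pi(s,t).\tag{1}$$

The ESRL policy $\mu^\alpha$ is built for $t=\tau,\dots,1$. At each state, the candidate is the action most likely to maximize $Q_{\mu^\alpha,t}(s,\cdot)$. It is adopted if it passes (1), and otherwise the expert's action is kept. This is the rule defined in the text of [1, Section 3], with exact probabilities in place of sample frequencies. Our upper bounds hold for every $\alpha$-certified policy, and our lower bounds hold for $\mu^\alpha$ itself.

The *harm* of a policy and the *radius* of the posterior are
$$\operatorname{harm}(\mu)=\mathbb E[V_\pi-V_\mu],\qquad \mathbb E\max_{s,a}\big\|P(\cdot|s,a)-\mathbb EP(\cdot|s,a)\big\|_1.$$
A policy is *safe* if its harm is at most zero.

## 3 The Critical Risk-Aversion Level

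Values are polynomials in $P$. We therefore need to know how often a polynomial must be positive before its mean is forced to be nonnegative.

**A sharp inequality for polynomials.** Let $L_n^{(\beta)}$ be the Laguerre polynomial of degree $n$ for the weight $y^\beta e^{-y}$. For $d\ge1$ define
$$x_d=\text{the largest zero of }\begin{cases}L^{(0)}_{(d+1)/2},&d\text{ odd},\\[2pt] L^{(1)}_{d/2},&d\text{ even},\end{cases}\qquad \alpha_d=e^{-x_d}.$$
Put $x_0=0$ and $\alpha_0=1$. Classical estimates give $x_d/(2d)\to1$ [15, §6.32], and Gershgorin's theorem for the Jacobi matrix gives $x_d\le2d$.

**Theorem 3.1 (Grünbaum's inequality for polynomials).** *Let $X$ be a log-concave random vector in any dimension, and let $f$ be a real polynomial of degree at most $d$. Then*
$$\mathbb P\big(f(X)\ge\mathbb Ef(X)\big)\ge\alpha_d.$$
*For every $d$, equality holds for a polynomial in one exponential variable.*

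Applying the theorem to $-f$ gives the form that we use:
$$\mathbb P(f(X)<0)<\alpha_d\quad\Longrightarrow\quad\mathbb Ef(X)\ge0.\tag{2}$$

**Safety of the ESRL policy.** The extremal law in Theorem 3.1 is the limiting posterior of a transition that has never been observed. The constant is therefore exact for ESRL as well.

**Theorem 3.2 (Critical level).** *Let $\tau\ge2$.*

*(a) If $\alpha\le\alpha_{\tau-1}$, then under Assumption 2.1 every $\alpha$-certified policy $\mu$ is safe. Moreover $\mathbb P(V_\mu<V_\pi)\le1-\alpha_{\tau-1}$.*

*(b) If $\alpha>\alpha_{\tau-1}$, there are an MDP with two states and two actions, and a data set, such that $\mu^\alpha$ is not safe under independent uniform Dirichlet priors.*

*(c) If $\alpha>\alpha_{\tau-1}$, then $\mathbb P(V_{\mu^\alpha}<V_\pi)$ can be arbitrarily close to 1 under Assumption 2.1.*

Part (a) needs no coverage and no minimum sample size. It also needs no independence between the gain at a state and the probability of reaching that state. These two quantities are generally dependent, because the same kernel acts at every step.

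## 4 Harm Above the Critical Level

The critical level decays like $e^{-(2+o(1))\tau}$, so conventional levels exceed it for all but short horizons. Let $\mathcal H(\alpha,\tau,\sigma)$ be the supremum of $\operatorname{harm}(\mu^\alpha)$ over all instances with horizon $\tau$ that satisfy Assumption 2.1 and have radius at most $\sigma$.

**Theorem 4.1 (The level sets the exponent).** *Let $d\ge1$ and $\alpha<\alpha_{d-1}$. Under Assumption 2.1, if the radius is at most $\sigma$, every $\alpha$-certified policy satisfies*
$$\operatorname{harm}(\mu)\le\frac{4\tau^2(C\tau\sigma)^d}{\alpha_{d-1}-\alpha},\tag{3}$$
*where $C$ is an absolute constant. If also $\alpha_d<\alpha\le1/2$, then for all $\tau\ge d+1$ and $\sigma>0$,*
$$c_\alpha\,\tau\min\{1,\tau(\tau\sigma)^d\}\le\mathcal H(\alpha,\tau,\sigma)\le C_\alpha\,\tau\min\{1,\tau(\tau\sigma)^d\},\tag{4}$$
*with positive constants depending only on $\alpha$. For $\tau\ge\tau_0(\alpha)$, the lower bound holds on an instance where $V_\pi-V_{\mu^\alpha}$ is almost surely constant.*

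Suppose the rows of $P$ are Dirichlet, with parameters that are at least 1 and sum to at least $N$. Each sum of entries in a row is a beta variable, and is sub-Gaussian with variance proxy $1/(4N)$ [19]. The radius is therefore at most $\big(2\log(|\mathcal S||\mathcal A|2^{|\mathcal S|})/N\big)^{1/2}$, and (3) is $O(N^{-d/2})$.

**Policy-level hypothesis testing.** The framework of [1] also compares whole policies, through the posterior probability that one has the higher value. The last sentence of Theorem 4.1 shows that the two kinds of test can disagree completely. For any $\alpha>0$ and a long enough horizon, every deviation can pass its own test while the resulting policy is worse than the expert with posterior probability one.

**Removing the number of states.** If each step has its own kernel, the bound in terms of counts does not involve $\mathcal S$ or $\mathcal A$.

**Theorem 4.2.** *Suppose step $t$ uses its own kernel $P_t$. Suppose all rows are independent and Dirichlet under the posterior, with parameters that are at least 1 and sum to at least $N$. If $d\ge1$ and $\alpha<\alpha_{d-1}$, every $\alpha$-certified policy satisfies*
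$$\operatorname{harm}(\mu)\le\frac{4\tau^2}{(\alpha_{d-1}-\alpha)\sqrt{d!}}\Big(\frac\tau N\Big)^{d/2}.$$

## 5 Examples and Application

Some values of the thresholds are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 9 |
|---|---|---|---|---|---|---|
| $x_d$ | 1 | 2 | $2+\sqrt2$ | $3+\sqrt3$ | 6.290 | 12.641 |
| $\alpha_d$ | 0.368 | 0.135 | 0.0329 | 0.00881 | 0.00185 | $3.2\times10^{-6}$ |

**Conventional levels.** The experiments in [1] use $\alpha=0.1$, $0.05$ and $0.01$. The corresponding exponents in (4) are $3$, $3$ and $4$. The level $0.05$ is always safe for $\tau\le3$ and can fail for $\tau=4$. At this level, Theorem 4.2 bounds the harm by $20\tau^2(\tau/N)^{3/2}$. For ten-step episodes, as in the sepsis application, the critical level is about $3.2\times10^{-6}$.

**Unknown rewards.** Suppose the posterior of the mean rewards is integrable, independent of $P$, and symmetric about a vector $\bar r$ with entries in $[0,1]$. The Student posteriors of the normal-gamma model in [1] are symmetric, and are integrable with more than one degree of freedom. Given $P$, the gain $A_t(s)$ is symmetric about the gain $\bar A_t(s)$ computed with $\bar r$. Hence $\mathbb P(\bar A_t(s)\le0)\le2\,\mathbb P(A_t(s)\le0)$. Replacing the rewards by $\bar r$ does not change the harm. All our upper bounds on harm therefore hold with $2\alpha$ in place of $\alpha$.

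**Sampled tests.** Suppose the tests at each time step use $K$ fresh posterior samples. By Hoeffding's inequality, the output is $(\alpha+\delta)$-certified with probability at least $1-|\mathcal S|\tau e^{-2K\delta^2}$. Each sample must evaluate the common continuation policy. The pseudocode of [1] lets each sampled model continue with its own maximizing action, and our results do not cover that variant.

## 6 Conclusion

The risk-aversion level of ESRL has an exact meaning under log-concave posteriors. A level below $\alpha_d$ rules out harm through order $d$ in the posterior radius, and a level at most $\alpha_{\tau-1}$ rules it out entirely.

The results have several limits. The lower bounds use rewards that depend on time, which the set-up of [1] does not include. We have not determined the order of the harm when $\alpha$ equals an intermediate threshold. Our extremal instances have radius of order $1/N$, so (4) is sharp in the radius but does not show that the rate $N^{-d/2}$ is sharp for Dirichlet priors. Dirichlet parameters below 1 fall outside Assumption 2.1.

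## Broader Impact

These results can help a practitioner choose a significance level and report what it guarantees. The guarantees are averages over a posterior. They do not protect against a misspecified model, unmeasured confounding, or harm to an individual patient.

# Supplementary Material

Throughout, $Y,Y_1,Y_2,\dots$ are independent standard exponential variables.

## A Supporting Lemmas

We use two standard facts about log-concave laws [20, Chapters 1–2]. By Prékopa's theorem, the survival function of a log-concave law on the line is log-concave. By Borell's lemma, $(\mathbb E\|X\|^d)^{1/d}\le C_0d\,\mathbb E\|X\|$ for every seminorm, every log-concave $X$ and every $d\ge1$, with $C_0$ absolute.

**Lemma A.1** (Localization, [13, Lemma 2.5]). *Let $h_1,h_2$ be continuous integrable functions on $\mathbb R^n$ with positive integrals. There are points $v,w\in\mathbb R^n$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that*
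$$\int_0^1\ell(\theta)^{n-1}h_i\big((1-\theta)v+\theta w\big)\,d\theta>0,\qquad i=1,2.$$

The next two lemmas are proved in Appendix C.

**Lemma A.2.** *Let $d\ge1$, and let $g$ be a polynomial of degree at most $d$ with $g(0)\le0$ and $\mathbb Eg(Y)\ge0$. Then $\mathbb P(g(Y)\ge0)\ge\alpha_d$.*

**Lemma A.3.** *Let $d\ge1$, and let $\nu$ be a probability measure with a log-concave density on a bounded interval. If $f$ is a polynomial of degree at most $d$ with $\int f\,d\nu>0$, then $\nu(f>0)\ge\alpha_d$.*

## B Proof of results in main body

### B.1 Theorem 3.1

**The inequality.** The claim is trivial if $d=0$ or $X$ is constant. Otherwise, pass to the affine hull of the support, so that $X$ has a log-concave density $\varphi$ on $\mathbb R^n$.

Suppose the claim fails. Then $\mathbb P(f(X)\ge\mathbb Ef(X)-2\delta)<\alpha_d$ for some $\delta>0$. Put $\tilde f=f-\mathbb Ef(X)+\delta$. Choose a continuous $\zeta:\mathbb R\to[0,1]$ that equals 1 on $[0,\infty)$ and 0 on $(-\infty,-\delta]$. Then
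$$\int\tilde f\varphi>0,\qquad\int\big(\alpha_d-\zeta(\tilde f)\big)\varphi>0.$$

Let $\Omega_M$ be the intersection of the interior of the support with the open ball of radius $M$. Multiply $\varphi$ by $\min\{1,M\operatorname{dist}(x,\Omega_M^c)\}$, which is concave on $\Omega_M$. The product is continuous, compactly supported and log-concave. For large $M$ both integrals remain positive, by dominated convergence.

Lemma A.1 now gives, after normalization, a log-concave probability density on $[0,1]$. Under it, the restriction of $\tilde f$ to a segment has positive mean and is nonnegative with probability less than $\alpha_d$. This contradicts Lemma A.3.

**Equality.** Let $d\ge1$, let $L$ be the Laguerre polynomial that defines $x_d$, and put
$$g_d(y)=\Big(\frac{L(y)}{y-x_d}\Big)^2\quad(d\text{ odd}),\qquad g_d(y)=y\Big(\frac{L(y)}{y-x_d}\Big)^2\quad(d\text{ even}).$$
This polynomial has degree $d-1$ and is positive almost everywhere on $(0,\infty)$. Since $L$ is orthogonal to $L/(y-x_d)$, we have $\mathbb E[(Y-x_d)g_d(Y)]=0$. Also $(Y-x_d)g_d(Y)\ge0$ with probability exactly $e^{-x_d}$. ∎

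For later use, let $\alpha_d<\alpha\le1/2$. Choose $c$ with $\log(1/\alpha)<c<x_d$, and set $F(y)=(c-y)g_d(y)$. This polynomial has degree $d$, and
$$\mathbb P(F(Y)\le0)=e^{-c}<\alpha,\qquad\mathbb EF(Y)=-(x_d-c)\,\mathbb Eg_d(Y)=:-2\gamma<0.\tag{5}$$

### B.2 Theorem 3.2

**Part (a).** Let $q_t(s)$ be the probability, under $P$ and $\pi$, of being in state $s$ at time $t$. Consider the policies that follow $\pi$ before time $t$ and $\mu$ from time $t$ on. Telescoping their values gives the performance difference identity [18],
$$V_\mu-V_\pi=\sum_{t=1}^\tau\sum_sf_{t,s},\qquad f_{t,s}=q_t(s)A_t(s).\tag{6}$$
As polynomials in $P$, the factors $q_t(s)$ and $A_t(s)$ have degrees at most $t-1$ and $\tau-t$. So $f_{t,s}$ has degree at most $\tau-1$.

If $\mu(s,t)=\pi(s,t)$, then $f_{t,s}=0$. Otherwise $q_t(s)\ge0$ and (1) give $\mathbb P(f_{t,s}<0)<\alpha\le\alpha_{\tau-1}$. By (2), every term of (6) has nonnegative mean, so $\mu$ is safe. Theorem 3.1 applied to $V_\mu-V_\pi$ then gives $\mathbb P(V_\mu\ge V_\pi)\ge\alpha_{\tau-1}$.

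**A construction.** Let $1\le d\le\tau-1$ and $\alpha_d<\alpha\le1/2$, and take $F$ from (5). We describe rewards in $[-\frac12,\frac12]$, since adding $\frac12$ to all of them changes no comparison.

The states are $1,\dots,k$ and an absorbing state $z$, and $P_0$ is uniform on $\{1,\dots,k\}$. There are two actions.

- At state $i$, the action *stay* pays $c_t$. It moves to $z$ with unknown probability $p_i$, and otherwise remains at $i$.
- At state $i$, the action *leave* moves to $z$. It pays $0$ at time 1 and $-\frac12$ afterwards.
- The expert leaves at time 1 and stays at all later times. At $z$, the expert's action pays $0$ and the other action pays $-\frac12$.

Give the $p_i$ independent uniform priors. For each $i$, the data contain $n$ episodes that stay at $i$ throughout, and $n'>n$ episodes that start at $i$ and follow the expert. These data have positive probability under the noisy expert of [1], and $\pi$ is the most frequent action wherever data exist. The posteriors are independent $\mathrm{Beta}(1,N)$ laws with $N=1+n(\tau-1)$. We may therefore write
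$$1-p_i=e^{-Y_i/N}.\tag{7}$$

Define $c_1,\dots,c_\tau$ by the polynomial identity
$$\sum_{t=1}^\tau c_t(1-p)^{t-1}=\varepsilon F(Np).$$
Here $\varepsilon=c'N^{-d}$, where $c'>0$ depends only on $F$ and is small enough that $\sum_t|c_t|\le\frac18$.

Except at the pairs $(i,1)$, backward induction shows that the expert's action has value at least $-\frac18$ and the other action has value at most $-\frac38$. This holds for every transition kernel, so ESRL follows the expert there. At $(i,1)$, the gain from staying is $\varepsilon F(Np_i)$.

By (7), $0\le Np_i\le Y_i$ and $Np_i\to Y_i$. By (5) and dominated convergence, for all $N\ge N_0(\alpha,d)$,
$$\mathbb P(F(Np_i)\le0)<\alpha,\qquad\mathbb EF(Np_i)\le-\gamma.$$
As $\alpha\le\frac12$, staying is the candidate action, and it passes the test. Thus
$$V_{\mu^\alpha}-V_\pi=\frac\varepsilon k\sum_{i=1}^kF(Np_i),\qquad\operatorname{harm}(\mu^\alpha)\ge c'\gamma N^{-d}.\tag{8}$$
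Raising the level does not change the policy on this instance. Since $\alpha_{\tau-1}<\frac12$, it is enough to prove (b) and (c) for $\alpha\le\frac12$.

**Part (c).** Take $d=\tau-1$, fix $N$, and let $k\to\infty$ in (8). The law of large numbers gives the claim.

**Part (b).** Take $d=\tau-1$ and $k=1$, and now put uniform priors on all four rows. ESRL still follows the expert away from $(1,1)$. Fix $n$ and let $n'\to\infty$. Apart from the row of *stay* at state 1, each row that enters the gain at $(1,1)$ converges in probability to the point mass at $z$. The gain therefore converges boundedly in probability to $\varepsilon F(Np_1)$. For large $n'$, it passes the test and has negative mean. ∎

### B.3 Theorem 4.1

We first extend (2) to functions that are close to polynomials.

**Lemma B.1.** *Let $X$ be log-concave and $f=g+\rho$, where $g$ is a polynomial of degree at most $d-1$ and $\rho(X)$ is integrable. Suppose $\mathbb P(f(X)<0)<\alpha$ and $\eta=\alpha_{d-1}-\alpha>0$. Then $\mathbb Ef(X)\ge-2\,\mathbb E|\rho(X)|/\eta$.*

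*Proof.* Put $b=\mathbb E|\rho|/\eta$. By Markov's inequality,
$$\mathbb P(g+b<0)\le\mathbb P(f<0)+\mathbb P(|\rho|>b)<\alpha_{d-1}.$$
By (2), $\mathbb Eg\ge-b$. Hence $\mathbb Ef\ge-b-\mathbb E|\rho|\ge-2b$. ∎

**Upper bound.** Let $\bar P=\mathbb EP$, $\Delta=P-\bar P$ and $\|\Delta\|=\max_{s,a}\|\Delta(\cdot|s,a)\|_1$. Let $\rho_{t,s}$ be the remainder of $f_{t,s}$ after its Taylor polynomial of degree $d-1$ at $\bar P$.

Fix $t$. The function $f_{t,s}$ is a difference of two sums over state trajectories with $s_t=s$, one for each of the two policies compared at step $t$ of (6). Each summand has the form
$$P_0(s_1)\prod_{j=1}^{\tau-1}P(s_{j+1}|s_j,a_j)\ \sum_{j=t}^\tau r_j(s_j,a_j).$$
Substitute the stochastic kernel $\bar P+\theta\Delta$, for $\theta\in[0,1]$, and differentiate $d$ times in $\theta$. This gives $d!\binom{\tau-1}d$ terms, each with $d$ transition factors replaced by entries of $\Delta$. For each term, the sum of absolute values over all trajectories is at most $\tau\|\Delta\|^d$. Taylor's formula with integral remainder therefore gives
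$$\sum_s|\rho_{t,s}|\le2\tau\binom{\tau-1}d\|\Delta\|^d.$$
Apply Lemma B.1 to each nonzero term of (6), and then Borell's lemma:
$$\operatorname{harm}(\mu)\le\frac{4\tau^2}\eta\binom{\tau-1}d\mathbb E\|\Delta\|^d\le\frac{4\tau^2}\eta\Big(\frac{e\tau}d\Big)^d(C_0d\sigma)^d.$$
This is (3). Together with $\operatorname{harm}(\mu)\le\tau$, it gives the upper bound in (4).

**Lower bound.** Take $F$ and $\gamma$ from (5). By the law of large numbers, fix $k$ such that
$$\mathbb P\Big(\frac1k\sum_{i=1}^kF(Y_i)\ge-\gamma\Big)<\alpha.$$
Put $\tau_0=2\max\{k+1,d+1\}$. All constants below depend only on $\alpha$.

Suppose first that $d+1\le\tau<\tau_0$. Use the construction of B.2 with a single unknown parameter. Its radius is at most $4/N$. Take the least $N=1+n(\tau-1)$ with $N\ge\max\{N_0,4/\sigma\}$. By (8), the harm is at least a constant times $\min\{1,\sigma\}^d$. This proves the bound for these horizons.

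Now let $\tau\ge\tau_0$, and set
$$J=\Big\lfloor\frac\tau{2(k+1)}\Big\rfloor,\qquad m=J(k+1),\qquad\ell=\Big\lfloor\frac\tau{2(d+1)}\Big\rfloor.$$
We build $m$ options, each significantly better than the one before, such that the last is surely worse than the expert.

*Step 1: the uncertain payoffs.* Let $p_1,\dots,p_k$ be as in (7), put $\lambda=\ell/N$, and define
$$W_i=\Big(\frac1\ell\sum_{u=0}^{\ell-1}(1-p_i)^u\Big)\,F\Big(\frac{1-(1-p_i)^\ell}\lambda\Big).$$
The first factor lies in $[e^{-\lambda Y_i},1]$, and $(1-p_i)^\ell=e^{-\lambda Y_i}$. So $W_i\to F(Y_i)$ almost surely as $\lambda\to0$, uniformly in $\ell$. Hence there is $\lambda_0\in(0,1]$ such that, for $\lambda\le\lambda_0$,
$$\mathbb P(W_i\le0)<\alpha,\qquad\mathbb P\Big(\frac1k\sum_{i=1}^kW_i\ge-\gamma\Big)<\alpha.\tag{9}$$

Write $F((1-v)/\lambda)=\sum_{h=0}^db_hv^h$. There is a constant $B\ge\gamma$ with $|b_h|\le B\lambda^{-d}$. Put $\varepsilon=\min\{\lambda^d,1/\ell\}/(2B)$.

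Use the states $1,\dots,k,z$ and the action *stay* from B.2. The expert now always stays, and earns 0 at $z$. Staying pays $\varepsilon b_h$ at time $m+1+h\ell+u$, for $0\le h\le d$ and $0\le u<\ell$, and pays 0 at other times. These times are at most $\tau$, and these rewards lie in $[-\frac12,\frac12]$. The expert's value at state $i$ and time $m+1$ is $\varepsilon\ell W_i$.

*Step 2: the options.* Add states $o_m,\dots,o_1$, put $o_0=z$, and start at $o_m$. At $o_j$, the expert's action pays 0 and moves to $o_{j-1}$. Thus $V_\pi=0$, and $o_j$ can be reached only at time $m+1-j$.

Write $j=e_j(k+1)+i_j$ with $0\le i_j\le k$. The other action at $o_j$ starts a separate deterministic path that occupies the $j$ times $m+1-j,\dots,m$. Each of these steps pays $-\varepsilon\ell\gamma e_j/j$, which lies in $[-\frac12,0]$. At time $m+1$, the path enters each of the states $1,\dots,i_j$ with known probability $1/k$, and enters $z$ otherwise. On the path, the expert's action is to continue.

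Every action not yet described pays $-\frac12$ and leads to an absorbing state that always pays $-\frac12$. Such an action is never better than the expert's, so ESRL never adopts it. The option at $o_j$ therefore has value
$$U_j=\varepsilon\ell\Big(\frac1k\sum_{i\le i_j}W_i-\gamma e_j\Big),\qquad U_0=0.$$
Consequently,
$$U_j-U_{j-1}=\begin{cases}\varepsilon\ell\,W_{i_j}/k,&i_j\ge1,\\[2pt] \varepsilon\ell\big(-\gamma-\frac1k\sum_{i\le k}W_i\big),&i_j=0.\end{cases}$$
By (9), each difference is positive with probability greater than $1-\alpha\ge\frac12$. By induction on $j$, ESRL takes the option at $o_j$, and its value there is $U_j$. Since $i_m=0$,
$$V_\pi-V_{\mu^\alpha}=-U_m=\frac{\gamma J}{2B}\min\{\ell\lambda^d,1\}\quad\text{almost surely}.\tag{10}$$

*Step 3: the data.* Give the $p_i$ independent uniform priors. For each $i$, include $n$ episodes that reach $i$ through the option at $o_k$ and remain there. Add more than $kn$ episodes that follow the expert. Then $\pi$ is the most frequent action wherever data exist, and (7) holds with $N=1+n(\tau-m-1)$. The radius is at most $2\sum_i\mathbb E|p_i-\mathbb Ep_i|\le4k/N$.

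Choose the least such $N$ with $N\ge N_*:=\max\{4k/\sigma,\tau/\lambda_0\}$. Then $N\le2N_*$, the radius is at most $\sigma$, and $\lambda\le\lambda_0$. Both $J$ and $\ell$ are at least a constant times $\tau$, so $\lambda$ is at least a constant times $\min\{1,\tau\sigma\}$. Substituting in (10) proves the lower bound in (4) and the last assertion of the theorem. ∎

### B.4 Theorem 4.2

Fix $(s,t)$ and an action $a$. For $j>t$, let $P_j$, $r_j$ and $V_j$ denote the transition matrix, reward vector and value vector of $\mu$ at time $j$. For $j=t$, let $P_t$ denote the single row $P_t(\cdot|s,a)$. Write $P_j=\bar P_j+\Delta_j$.

Expand $Q_{\mu,t}(s,a)$ from left to right using $V_j=r_j+P_jV_{j+1}$, and stop expanding a term once it contains $d$ factors $\Delta$. This gives a polynomial of degree at most $d-1$, plus the remainder
$$\sum_{t\le t_1<\dots<t_d\le\tau-1}M_t\cdots M_{t_d}V_{t_d+1},\qquad M_j=\begin{cases}\Delta_j,&j\in\{t_1,\dots,t_d\},\\ \bar P_j,&\text{otherwise}.\end{cases}$$
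Distinct summands are orthogonal in $L^2$. Indeed, at the first time $j$ where they differ, one is linear in the centered matrix $\Delta_j$ and the other does not involve it.

Let $w$ be a random vector independent of $\Delta_j$. The Dirichlet covariance formula gives, for each row $x$,
$$\mathbb E(\Delta_jw)(x)^2\le\frac1N\sum_{x'}\bar P_j(x,x')\,\mathbb Ew(x')^2\le\frac1N\max_{x'}\mathbb Ew(x')^2.$$
Multiplication by $\bar P_j$ does not increase $\max_x\mathbb Ew(x)^2$. So each summand has $L^2$ norm at most $\tau N^{-d/2}$, and there are at most $\tau^d/d!$ summands.

It follows that $A_t(s)$ is within $2\tau(\tau/N)^{d/2}/\sqrt{d!}$, in $L^1$, of a polynomial of degree at most $d-1$. Lemma B.1 gives
$$\mathbb EA_t(s)\ge-\frac{4\tau(\tau/N)^{d/2}}{\eta\sqrt{d!}}.$$
In this model $q_t(s)$ is independent of $A_t(s)$, and $\sum_{t,s}q_t(s)=\tau$. The theorem follows from (6). ∎

## C Proofs for Supplementary results

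### C.1 Lemma A.2

We use a family of quadrature rules, each of which must have a node where $g\ge0$. As the parameter varies, the largest node sweeps out $(x_d,\infty)$. We show that every other node sweeps out exponential measure at least as fast.

Write $d=2n-2+\beta$ with $\beta\in\{0,1\}$. Let $\Pi_k=(-1)^kk!\,L_k^{(\beta)}$ be the monic Laguerre polynomials. They satisfy [15, §5.1]
$$\Pi_k=(y-2k+1-\beta)\Pi_{k-1}-(k-1)(k-1+\beta)\Pi_{k-2},\tag{11}$$
$$y\Pi_k'=k\Pi_k+k(k+\beta)\Pi_{k-1},\qquad\Pi_k(0)=(-1)^k(k+\beta)!,\qquad\Pi_k'(0)=-\frac{k\,\Pi_k(0)}{1+\beta}.\tag{12}$$
Moreover, $\Pi_n+n\Pi_{n-1}$ is a multiple of $L_n^{(0)}$ if $\beta=1$, and of $yL_{n-1}^{(1)}$ if $\beta=0$. In both cases its largest zero is $x_d$.

Let $R=\Pi_n/\Pi_{n-1}$. Induction on (11) shows that $R'\ge1$ away from the poles. Equations (11) and (12) give $y\Pi_{n-1}'=(y-n-\beta)\Pi_{n-1}-\Pi_n$, and hence
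$$yR'=(R+n)(R+n+\beta)-yR.\tag{13}$$

The $n-1$ poles of $R$ are positive and cut the line into $n$ intervals. On each interval, $R$ increases from $-\infty$ to $\infty$. For $u>0$, the polynomial
$$G_u=\Pi_n-(u-n)\Pi_{n-1}$$
therefore has one zero in each interval. Call these zeros $z_1(u)<\dots<z_n(u)$. They are positive, because $R(0)=-n-\beta<u-n$. They satisfy $z_j'(u)=1/R'(z_j)>0$ and have disjoint ranges. The range of $z_n$ is $(x_d,\infty)$.

**Step 1: for every $u>0$, some $j$ has $g(z_j(u))\ge0$.** The polynomial $G_u$ is orthogonal, for the weight $y^\beta e^{-y}$, to all polynomials of degree at most $n-2$. Division by $G_u$ and Lagrange interpolation give weights $\omega_j$ with
$$\int_0^\infty h(y)y^\beta e^{-y}dy=\sum_j\omega_jh(z_j)\qquad(\deg h\le2n-2).$$
Taking $h$ to be a squared Lagrange basis polynomial shows that $\omega_j>0$. If $\beta=0$, the claim follows by taking $h=g$.

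If $\beta=1$, then $L_k^{(1)}=L_0^{(0)}+\dots+L_k^{(0)}$ gives $\mathbb E\Pi_k(Y)=(-1)^kk!$. Hence
$$\mathbb EG_u(Y)=(-1)^n(n-1)!\,u,\qquad G_u(0)=(-1)^nn!\,(1+u).$$
Write $g=g(0)G_u/G_u(0)+yh$ with $\deg h\le2n-2$. Then
$$0\le\mathbb Eg(Y)=\frac{u\,g(0)}{n(1+u)}+\sum_j\frac{\omega_j}{z_j}g(z_j).$$
Since $g(0)\le0$, the claim follows.

**Step 2: for every $u>0$ and every $j$,**
$$e^{z_j}R'(z_j)\le e^{z_n}R'(z_n).\tag{14}$$
We may assume $m:=n-1\ge1$. By (11), the $z_j$ are the eigenvalues of a symmetric tridiagonal matrix whose last $2\times2$ block is
$$\begin{pmatrix}2m-1+\beta&\sqrt{m(m+\beta)}\\ \sqrt{m(m+\beta)}&u+m+\beta\end{pmatrix}.$$
By eigenvalue interlacing,
$$z_n\ge u+m+\beta,\qquad z_n-z_1\ge\sqrt{(u-m+1)^2+4m^2}\ge m+\tfrac35(u+1).\tag{15}$$
The last step is the Cauchy–Schwarz inequality with the unit vector $(\frac35,\frac45)$.

Put $\kappa=u(u+\beta)$ and $\psi(y)=e^y(\kappa/y+n-u)$. By (13), $e^{z_j}R'(z_j)=\psi(z_j)$. The function
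$$y^2e^{-y}\psi'(y)=(n-u)y^2+\kappa y-\kappa$$
is a polynomial of degree at most two, and it is negative at $0$. At $z_n$ it equals $z_n^2R'(z_n)-\kappa$, which is positive by (15). So it changes sign exactly once on $(0,z_n)$, and $\psi$ first decreases and then increases there. It is therefore enough to prove (14) for $j=1$. As $R'(z_n)\ge1$, it suffices to show that $R'(z_1)\le e^{z_n-z_1}$.

By (12),
$$\frac1{z_1}\le\sum_j\frac1{z_j}=-\frac{G_u'(0)}{G_u(0)}=\frac{n+um/(1+\beta)}{u+\beta}.$$
Hence
$$R'(z_1)=\frac\kappa{z_1}+n-u\le u(n+um)+n-u\le m(u^2+u+2).$$
For $u\ge0$ we have $u^2e^{-3u/5}\le(10/(3e))^2<1.6$ and $ue^{-3u/5}\le5/(3e)<0.7$. Also $4.3<e^{8/5}$ and $m\le e^{m-1}$. Combining these with (15),
$$R'(z_1)\le4.3\,m\,e^{3u/5}\le e^{m+3(u+1)/5}\le e^{z_n-z_1}.$$
This proves (14).

**Step 3: integration.** Inequality (14) says that $e^{-z_j}z_j'\ge e^{-z_n}z_n'$ for all $j$. Since the ranges of the $z_j$ are disjoint, Step 1 gives
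$$\mathbb P(g(Y)\ge0)\ge\int_0^\infty\sum_j\mathbf 1\{g(z_j(u))\ge0\}\,e^{-z_j(u)}z_j'(u)\,du\ge\int_0^\infty e^{-z_n(u)}z_n'(u)\,du=e^{-x_d}.\qquad∎$$

### C.2 Lemma A.3

Suppose that $\nu(f>0)<\alpha_d$. We transform $(\nu,f)$ into a counterexample to Lemma A.2. Let $(a,b)$ be the interior of the support of $\nu$.

**Step 1: real zeros.** Suppose $f(x)=((x-v)^2+w^2)h(x)$ with $v,w$ real and $w\ne0$. At least one of $(x-v)^2h$ and $h$ has positive integral. Both have the sign of $f$ almost everywhere, and both have fewer non-real zeros. Repeating this replacement, we may assume that all zeros of $f$ are real.

**Step 2: nonnegative tail integrals.** The function $I(x)=\int_a^xf\,d\nu$ is strictly monotone between consecutive zeros of $f$, so it has finitely many zeros in $[a,b]$. Cut the interval at the zeros of $I$. On at least one piece, the conditional probability of $\{f>0\}$ is less than $\alpha_d$. On that piece, $I$ vanishes at the left end and has constant sign inside.

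If the sign is negative, the piece is not the last one, because $I(b)>0$. Then $I$ vanishes at both ends, so $f$ has nonnegative integral over every final segment of the piece. If the sign is positive, $f$ has nonnegative integral over every initial segment, and we reflect the line. After conditioning on the piece and renaming, we have
$$\int_x^bf\,d\nu\ge0\quad(a\le x\le b),\qquad\nu(f>0)<\alpha_d.\tag{16}$$

Next, move $a$ to $\inf\{x\in(a,b):f(x)<0\}$ and condition again. This set is nonempty because $\nu(f>0)<1$. Only mass on which $f>0$ is removed, so (16) still holds. Now $f$ is also negative immediately to the right of $a$.

**Step 3: transport to the exponential law.** The function $\Lambda(x)=-\log\nu((x,b))$ is an increasing bijection from $[a,b)$ onto $[0,\infty)$. It is convex by Prékopa's theorem. Its inverse $\Phi$ is concave and increasing, and $\Phi(Y)$ has law $\nu$.

For each zero $\xi$ of $f$, define $w_\xi$ on $(0,\infty)$, except at one point at most, by
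$$\Phi(y)-\xi=\begin{cases}y\,w_\xi(y),&\xi<a,\\ (y-\Lambda(\xi))\,w_\xi(y),&a\le\xi<b,\\ -w_\xi(y),&\xi\ge b.\end{cases}$$
In each case $w_\xi$ is positive and nonincreasing. In the middle case it is the slope of a chord of the concave function $\Phi$ with one end fixed. In the first case it is such a slope plus $(a-\xi)/y$. In the last case it is $\xi-\Phi(y)$.

Multiplying over the zeros of $f$ gives, outside a finite set,
$$f(\Phi(y))=g(y)w(y),$$
where $g$ is a nonzero polynomial of degree at most $d$ and $w$ is positive and nonincreasing. In particular $g$ has the sign of $f\circ\Phi$. Therefore $g(0)\le0$ and $\mathbb P(g(Y)\ge0)=\nu(f>0)<\alpha_d$.

Finally, each set $\{y:1/w(y)>v\}$ is, up to a finite set, a right half-line or empty. By (16),
$$\mathbb Eg(Y)=\int_0^\infty\mathbb E\big[f(\Phi(Y))\,\mathbf 1\{1/w(Y)>v\}\big]\,dv\ge0.$$
Fubini's theorem applies because $\mathbb E|g(Y)|<\infty$. This contradicts Lemma A.2. ∎
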